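Claude

*Autonomous unpublished manuscript*

Research Article

# Singular KKT Jacobians and Sharp SQP Rates in Nondegenerate Conic Programming beyond Symmetric Cones

For nonlinear programs over symmetric cones, Wang and Kong proved that constraint nondegeneracy and a strong second-order sufficient condition make Clarke's generalized Jacobian of the Karush–Kuhn–Tucker (KKT) system nonsingular and a sequential quadratic programming (SQP) method quadratically convergent. This paper keeps nondegeneracy and second-order sufficiency and lets the cone be any closed convex cone. First, the quadratic primal-dual estimate is shown to hold for all such problems exactly when the cone has second-order contact with the lineality space of its tangent cone. Without this contact, the nonsingularity theorem fails too. Next, over a single power cone with parameter $\alpha\in(1/2,1)$, the worst-case order of convergence is proved to be exactly $(1+\sqrt{8/\alpha-7})/2<2$. Finally, over the exponential cone, the worst-case primal-dual error after $k$ steps is of exact order $1/(k\ln k)$, and the primal error can be $k^{-(2+o(1))k}$. Both lower bounds are attained with exact Hessians on convex problems in two variables.

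## 1. Introduction

We study the nonlinear conic program

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad g(x)\in K, \tag{1}$$

where $X$ and $Y$ are Euclidean spaces, $f:X\to\mathbb R$ and $g:X\to Y$ have locally Lipschitz second derivatives, and $K\subset Y$ is a closed convex cone. Equality constraints correspond to a factor $\{0\}$ of $K$.

Constraint nondegeneracy and the strong second-order sufficient condition are the standard regularity assumptions for (1). Their consequences were established by Robinson [2] for nonlinear programming, by Bonnans and Ramírez [3] for second-order cones, and by Sun [4] for semidefinite cones. Wang and Kong [1] treat symmetric cones. They prove that Clarke's generalized Jacobian of the KKT system is nonsingular [1, Theorem 2]. They then deduce quadratic convergence of the SQP method whose subproblems retain the cone [1, Theorem 4].

Other convergence theorems weaken these assumptions. Bonnans [5] needs only second-order sufficiency and a unique multiplier in nonlinear programming. Mohammadi, Mordukhovich, and Sarabi [6] obtain superlinear convergence over parabolically regular sets, assuming also parabolic derivability and calmness of the multiplier mapping. The slow examples of Diehl, Jarre, and Vogelbusch [7] and of Wright [8] rely, respectively, on a convexified Hessian and on nonunique multipliers.

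These results leave open what happens over the two most common nonsymmetric cones, the power cone and the exponential cone:

$$
\begin{aligned}
P_\alpha&=\{s\in\mathbb R^3: s_1,s_2\ge0,\ s_1^\alpha s_2^{1-\alpha}\ge|s_3|\},\qquad 0<\alpha<1,\\
K_{\exp}&=\operatorname{cl}\{s\in\mathbb R^3: s_2,s_3>0,\ s_1\le s_2\ln(s_3/s_2)\}.
\end{aligned}
$$

The non-Lipschitz geometry of these cones is known from work on error bounds for feasibility problems [9, 10]. Li and Fukuda [11] recently studied nondegeneracy and second-order conditions for nonlinear exponential cone programs. To our knowledge, the convergence order of SQP at the irregular boundary points of these cones has not been determined.

In this paper, one geometric quantity controls the answer: the largest distance $\gamma(t)$ from $K$ of a point $g(x^*)+d$, where $\|d\|\le t$ and $d$ lies in the lineality space of the tangent cone. Under nondegeneracy and second-order sufficiency, and with localized subproblem solutions, we prove the following.

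1. The quadratic primal-dual estimate holds for all problems if and only if $\gamma(t)=O(t^2)$. This covers every hyperbolicity cone, and hence every homogeneous cone. When the condition fails, some convex problem also has a singular element in its generalized Jacobian.
2. If $\gamma(t)=O(t^a)$ with $1<a<2$, the order is at least $a$. This bound is attained over a product of two power cones for every admissible choice of subproblem matrices.
3. Over one cone $P_\alpha$ with $\alpha>1/2$, the exact worst-case order is $(1+\sqrt{8/\alpha-7})/2$. For $\alpha=2/3$ this is the golden ratio.
4. Over $K_{\exp}$, the primal-dual sequence can converge sublinearly, at the sharp rate $1/(k\ln k)$, while the primal sequence has no order larger than one.

The dual of $P_\alpha$ is $\operatorname{diag}(\alpha,1-\alpha,1)P_\alpha$, so $P_\alpha$ is self-dual for a suitable scalar product. Thus, of the two properties defining symmetric cones, homogeneity alone suffices for the convergence theorem of [1]. Self-duality alone suffices for neither the convergence theorem nor the nonsingularity theorem.

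Section 2 states the assumptions and introduces $\gamma$. Section 3 proves the general estimates and constructs the counterexamples. Section 4 applies them to power and exponential cones.

## 2. Preliminaries

We write $K^+$ for the dual cone, $\Pi_K$ for the metric projector, and $P_S$ for the orthogonal projector onto a subspace $S$. The letter $C$ denotes positive constants, and $\asymp$ means equality up to positive constant factors.

A sequence has *R-order at least* $q>1$ if its errors are $O(\theta^{q^k})$ for some $\theta\in(0,1)$. It has *exact Q-order* $q$ if its errors are eventually nonzero and satisfy $e_{k+1}\asymp e_k^q$. In that case it has no R-order larger than $q$.

### 2.1. The Assumptions and the Method

Let $L(x,z)=f(x)-\langle z,g(x)\rangle$. The KKT points of (1) are the zeros of

$$F(x,z)=\big(\nabla_xL(x,z),\ g(x)-\Pi_K(g(x)-z)\big).$$

For $w=(x,z)$, put $\|w\|=\|x\|+\|z\|$. Fix a KKT point $w^*=(x^*,z^*)$, and set

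$$s^*=g(x^*),\qquad A=g'(x^*),\qquad H=\nabla^2_{xx}L(w^*),$$

$$\mathcal F=K^+\cap (s^*)^\perp,\qquad N=\operatorname{span}\mathcal F,\qquad E=N^\perp=\operatorname{lin}\mathcal T_K(s^*).$$

Then $s^*\in E$ and $z^*\in\mathcal F$. *Strict complementarity* means $z^*\in\operatorname{ri}\mathcal F$.

The curvature term for a general cone is the second subderivative of its indicator function [14, Chapter 13]:

$$\Upsilon(h)=\liminf_{t\downarrow0,\ h'\to h,\ s^*+th'\in K}\frac{2\langle z^*,h'\rangle}{t}.$$

It is nonnegative and equals $+\infty$ outside $\mathcal T_K(s^*)\cap(z^*)^\perp$. Our assumptions are as follows.

**(A1)** Constraint nondegeneracy: $AX+E=Y$.

**(A2)** Second-order sufficiency: $\langle d,Hd\rangle+\Upsilon(Ad)>0$ for all $d\ne0$.

**(A3)** The subproblem matrix $M(w)$ is self-adjoint, and $M(w)-H=O(\|w-w^*\|)$.

**Remark 1.** For symmetric cones, the hypotheses of [1, Theorem 4] imply (A1)–(A3). Condition (A1) is identical, and (A3) holds because semismooth functions are locally Lipschitz.

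For (A2), it suffices to check that $\Upsilon(h)$ is at least the linear-quadratic function $\upsilon=4\langle z^*\cdot h,(s^*)^\dagger\cdot h\rangle$ of [1]. Let $c$ be the idempotent complementary to the support of $s^*$, let $h_{1/2}$ be the Peirce $1/2$-component of $h$, and put $y=2(s^*)^\dagger\cdot h_{1/2}$. Let $Q$ be the quadratic representation [15]. The Peirce rules give

$$Q(c)z^*=z^*,\qquad Q(c,y)z^*=y\cdot z^*,\qquad s^*\cdot y=\tfrac12h_{1/2}.$$

Hence $\langle Q(y)z^*,s^*\rangle=\langle y\cdot z^*,h\rangle=\upsilon/2$. If $s^*+th'\in K$, $t\downarrow0$, and $h'\to h$, then

$$0\le\langle Q(c-ty)z^*,s^*+th'\rangle=t\langle z^*,h'\rangle-\tfrac12t^2\upsilon+o(t^2),$$

which gives $\Upsilon(h)\ge\upsilon$.

We use the method of [1], with a fixed small radius $\rho>0$ to exclude distant solutions of nonconvex subproblems.

**Algorithm 1.** Given $w^k=(x^k,z^k)$, consider

$$\min_{\Delta x}\ \langle\nabla f(x^k),\Delta x\rangle+\tfrac12\langle\Delta x,M(w^k)\Delta x\rangle\quad\text{s.t.}\quad g(x^k)+g'(x^k)\Delta x\in K. \tag{2}$$

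Choose a minimizer $\Delta x$ among the feasible points with $\|\Delta x\|\le\rho$. Set $x^{k+1}=x^k+\Delta x$, and let $z^{k+1}$ be any associated multiplier of (2).

We shall see that the radius is inactive near $w^*$. Consequently, when (2) is convex, the admissible steps are precisely its KKT points.

We need Robinson's stability theorem [12, Theorem 2.87].

**Lemma 1.** *Let $G(v,p)$ and its derivative in $v$ be continuous. Suppose that $G(0,0)=s^*$ and that the range of $G_v'(0,0)$ plus $\mathcal T_K(s^*)$ equals $Y$. Then, near $(0,0)$,*

$$\operatorname{dist}\big(v,\{v':G(v',p)\in K\}\big)\le C\operatorname{dist}(G(v,p),K).$$

The hypothesis is Robinson's constraint qualification. It persists at nearby feasible points, so local minimizers there have multipliers.

### 2.2. A Contact Function

**Definition 1.** The *contact function* of $K$ at $s^*$ is

$$\gamma(t)=\max\{\operatorname{dist}(s^*+d,K):d\in E,\ \|d\|\le t\},\qquad t\ge0.$$

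It is nondecreasing, and $\gamma(t)\le t$. The convex function $\operatorname{dist}(s^*+\cdot,K)$ on $E$ has zero directional derivatives at the origin, so $\gamma(t)=o(t)$. Convexity along a basis of $E$ and its negatives also gives

$$\gamma(t)=O(t^2)\iff \operatorname{dist}(s^*+td,K)=O(t^2)\ \text{ for each }d\in E. \tag{3}$$

The contact function of a product is at most the sum of those of its factors.

**Proposition 1.** *At every $s^*\in K$, the following estimates hold as $t\downarrow0$.*

*(i) If $K$ is a closed hyperbolicity cone, then $\gamma(t)=O(t^2)$.*

*(ii) If $K=P_\alpha$ with $\alpha\ge1/2$, then $\gamma(t)=O(t^{1/\alpha})$.*

*(iii) If $K=K_{\exp}$, then $\gamma(t)=O(t/\ln(1/t))$. At $s^*=(0,0,1)$, one has $\mathcal F=\mathbb R_+(0,1,0)$.*

*Proof.* (i) Let $p$ be hyperbolic in the direction $e$, so that $K$ consists of the points $s$ for which all roots of $\lambda\mapsto p(s-\lambda e)$ are nonnegative. Since $e\in\operatorname{int}K$, the distance from $s$ to $K$ is comparable to the negative part of the smallest root.

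Take $d\in E$. Rellich's theorem states that a monic real-rooted polynomial whose coefficients are analytic in one real parameter has locally analytic roots [17]. Thus the roots at $s^*+td$ can be chosen analytic in $t$. Their negative parts are $o(t)$, and hence $O(t^2)$. Now apply (3).

(ii) Interior points and the origin are trivial. Near any other point, after possibly exchanging the first two coordinates, the cone is given by

$$s_1\ge\psi(s_2,s_3):=|s_3|^ps_2^{1-p},\qquad s_2>0,\quad p\in\{1/\alpha,\,1/(1-\alpha)\}. \tag{4}$$

The gradient of $\psi$ is locally Hölder with exponent $1/\alpha-1$, and $E$ is the tangent plane to its graph. This gives the estimate.

(iii) At boundary points with $s_2^*>0$, the boundary is smooth and $\gamma(t)=O(t^2)$. The remaining boundary is $\{s:s_1\le0,\ s_2=0,\ s_3\ge0\}$.

If $s_1^*<0<s_3^*$, the cone is locally a half-space. If $s_3^*=0$, then $E=\mathbb Rs^*$: for $s^*\ne0$, this follows because $\mathcal F$ contains $(0,1,0)$ and $(0,0,1)$. In these cases $\gamma$ vanishes near zero.

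Up to scaling, only $s^*=(0,0,1)$ remains. Here $(0,1,0)\in\mathcal F$, so $E\subset\{d:d_2=0\}$. For small $t$ and $|d_1|,|d_3|\le t$, the point $(d_1,\,2t/\ln(1/t),\,1+d_3)$ belongs to $K_{\exp}$. This proves the estimate and shows that $E=\{d:d_2=0\}$. $\square$

Homogeneous cones, including the symmetric ones, are hyperbolicity cones [16].

## 3. Convergence Estimates and Singularity

For one step from $w=(x,z)$ to $w_+=(x_+,z_+)$, write

$$u=x-x^*,\quad v=x_+-x^*,\quad \nu=z_+-z^*,\quad \delta=\|w-w^*\|,\quad\delta_+=\|w_+-w^*\|.$$

Put $B=g'(x)$ and $M=M(w)$. Up to a constant in the objective, subproblem (2) is

$$\min_v\ \Phi(v):=\tfrac12\langle v,Mv\rangle+\langle c,v\rangle+\langle z^*,s(v)\rangle\quad\text{s.t.}\quad s(v):=s^*+Bv+r\in K, \tag{5}$$

where

$$c=\nabla_xL(x,z^*)-Mu=O(\delta\|u\|),\qquad r=g(x)-s^*-Bu=O(\|u\|^2).$$

At a KKT point of (5), with $s=s(v)$, we have

$$B^\top\nu=Mv+c,\qquad \langle z_+,s^*\rangle+\langle z^*,s\rangle=-\langle\nu,s-s^*\rangle. \tag{6}$$

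Both terms on the left of the second identity are nonnegative.

**Lemma 2.** *Assume (A1)–(A3), and let $\rho$ be sufficiently small. There are $C,t_0>0$ such that, for $w$ near $w^*$, a step exists, the radius is inactive, and every step satisfies*

$$\eta:=\|v\|+\delta\|u\|\le C\big(\delta\|u\|+\gamma(C\|u\|^2)^{1/2}\big), \tag{7}$$

$$\|\nu\|\le C\Big(\eta+\frac{\eta^2+\gamma(t)}{t}\Big)\qquad\text{for all }t>0\text{ with }C\|u\|^2\le t\le t_0. \tag{8}$$

*Proof.* There is $\kappa>0$ such that

$$\tfrac12\langle v,Hv\rangle+\langle z^*,s\rangle\ge2\kappa\|v\|^2$$

whenever $s\in K$, $\|v\|\le\kappa$, and $\|s-s^*-Av\|\le\kappa\|v\|$. Otherwise, take violating pairs for $\kappa=1/j$ and divide by $\|v\|^2$. A limit $d$ of $v/\|v\|$ then satisfies $\langle d,Hd\rangle+\Upsilon(Ad)\le0$, contrary to (A2).

Let $\rho<\kappa$. Since $s(v)-s^*-Av=O(\|u\|\|v\|+\|u\|^2)$, every feasible $v$ with $\|v-u\|\le\rho$ satisfies, for small $\delta$,

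$$\|v\|\le C\|u\|^2\qquad\text{or}\qquad \Phi(v)\ge\kappa\|v\|^2-C\delta\|u\|\|v\|. \tag{9}$$

By (A1), the map $P_NB:X\to N$ has a uniformly bounded right inverse near $x^*$. Choose $v'=O(\|u\|^2)$ with $Bv'+r\in E$. Then

$$\langle z^*,s(v')\rangle=0,\qquad \operatorname{dist}(s(v'),K)\le\gamma(C\|u\|^2).$$

Lemma 1 provides a feasible $v''$ with $\|v''-v'\|\le C\gamma(C\|u\|^2)$. Therefore $v''=O(\|u\|^2)$ and

$$\Phi(v'')\le C\big(\delta^2\|u\|^2+\gamma(C\|u\|^2)\big).$$

A minimizer within the radius exists by compactness, and comparison with (9) gives (7). In particular, the radius is inactive and a multiplier exists.

By (A1) and (6),

$$\|\nu\|\le C(\|B^\top\nu\|+\|P_E\nu\|)\le C(\eta+\|P_E\nu\|).$$

For $d\in E$ with $\|d\|\le t$, the inclusion $z_+\in K^+$ gives $\langle z_+,s^*+d\rangle\ge-\|z_+\|\gamma(t)$. Since $P_Ez_+=P_E\nu$, it follows that

$$t\|P_E\nu\|\le\langle z_+,s^*\rangle+(\|z^*\|+\|\nu\|)\gamma(t).$$

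Moreover, (6) yields

$$\langle z_+,s^*\rangle\le-\langle B^\top\nu,v\rangle-\langle\nu,r\rangle\le C(\eta^2+\|\nu\|\|u\|^2).$$

Combining these inequalities, we obtain

$$\|\nu\|\le C\Big(\eta+\frac{\eta^2+\gamma(t)}t\Big)+C\,\frac{\|u\|^2+\gamma(t)}t\,\|\nu\|.$$

The last coefficient is at most $1/2$ when $t$ is small and exceeds a large multiple of $\|u\|^2$. This proves (8). $\square$

**Theorem 1.** *Assume (A1)–(A3). For $w^1$ near $w^*$, Algorithm 1 is well defined, $w^k\to w^*$, and $x^k\to x^*$ Q-superlinearly. In addition:*

*(i) If $\gamma(t)=O(t^2)$, then $\delta_+\le C\delta^2$ for every step near $w^*$.*

*(ii) If $\gamma(t)=O(t^a)$ with $1<a<2$, then $w^k$ has R-order at least $a$.*

*(iii) If $\gamma(t)=O(t/\ln(1/t))$, then $\|w^k-w^*\|=O(1/(k\ln k))$ and $\|x^k-x^*\|\le k^{-(1/2-o(1))k}$.*

*Proof.* Put $\omega=\gamma(C\|u\|^2)/\|u\|^2$, with $\omega=0$ if $u=0$. Then $\omega\to0$ as $u\to0$. Take $t=C\|u\|^2$ in (8), or let $t\downarrow0$ if $u=0$. Together with (7), this gives

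$$\|v\|\le C_1(\delta+\sqrt\omega)\|u\|,\qquad \delta_+\le C_1(\delta^2+\omega). \tag{10}$$

Take any sufficiently small $\varepsilon\le1/(4C_1)$, and choose $\varepsilon'$ so that $\omega\le\varepsilon^2$ for $\|u\|\le\varepsilon'$. On the neighborhood $\{\delta\le\varepsilon,\ \|u\|\le\varepsilon'\}$,

$$\|v\|\le\tfrac12\|u\|,\qquad\delta_+\le\tfrac14\delta+C_1\omega\le\varepsilon. \tag{11}$$

This neighborhood is therefore invariant, and $w^k\to w^*$. The first inequality of (10) gives superlinear primal convergence.

(i) Here $\eta=O(\delta^2)$ by (7). Taking $t=C\delta^2$ in (8) gives $\nu=O(\delta^2)$.

(ii) For $a\le p<2$, define

$$e_p(w)=\max\{\|x-x^*\|,\ \|z-z^*\|^{1/(p-1)}\}.$$

If $e=e_p(w)$ is small, then $\delta\le2e^{p-1}\le2e^{a-1}$. Using (7), and then (8) with $t=Ce^2$, we obtain

$$\eta=O(e^a),\qquad \|\nu\|=O(e^{2(a-1)}). \tag{12}$$

For $p=a$, this gives $e_a(w_+)=O(e_a(w)^a)$.

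(iii) The geometric decay in (11) gives $\omega_k=O(1/k)$, and then $\delta_k=O(1/k)$. Thus (10) yields $\|x^{k+1}-x^*\|\le Ck^{-1/2}\|x^k-x^*\|$, which proves the primal estimate. That estimate gives $\omega_k=O(1/(k\ln k))$, and (11) transfers this bound to $\delta_k$. $\square$

We now construct the counterexamples. Given $K$ and $s^*$, choose $z^*\in\operatorname{ri}\mathcal F$ and $b\in K$ with $\langle z^*,b\rangle=1$. Consider

$$\min_{x=(\xi,n)\in\mathbb R\times N}\ \langle z^*,n\rangle\quad\text{s.t.}\quad s^*+n-\tfrac12\xi^2b\in K. \tag{13}$$

This problem is convex because $b\in K$. Define the convex function

$$\varphi(\tau)=\inf\{\langle z^*,s\rangle:s\in K\cap(s^*+\tau b+N)\}.$$

It is nonnegative and vanishes at zero, so it is nondecreasing for $\tau\ge0$.

**Lemma 3.** *Problem (13) has the following properties.*

*(i) The KKT point $(0,z^*)$ satisfies (A1), (A2), and strict complementarity. Its critical cone is the line $\mathbb R\times\{0\}$, on which $H$ is positive definite.*

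*(ii) Near zero, $\varphi(\tau)\asymp\operatorname{dist}(s^*+\tau P_Eb,K)$.*

*(iii) Let $M=\nabla^2_{xx}L$, and put $\mu_k=\langle z^*-z^k,b\rangle$ and $\tau_k=\frac12\xi_k^2-\xi_k\xi_{k+1}$. For $w^1$ near $w^*$,*

$$(1-\mu_k)\xi_{k+1}=(\mu_{k+1}-\mu_k)\xi_k,\qquad \mu_{k+1}\in\partial\varphi(\tau_k),\qquad n_{k+1}=O(\xi_k^2). \tag{14}$$

*Moreover, given $\theta\in(0,1/4]$, all $w^1$ sufficiently near $w^*$ yield $|\xi_{k+1}|\le\theta|\xi_k|$ and $\xi_k^2/4\le\tau_k\le\xi_k^2$ for every $k$.*

Thus the strong second-order sufficient condition holds for (13) even without a curvature term.

*Proof.* The cone $\mathcal F$ contains a ball of $N$ with center $z^*$ and some radius $\kappa>0$. Every element of $\mathcal F$ is nonnegative on $\mathcal T_K(s^*)\supset K$. Hence

$$\langle z^*,h\rangle\ge\kappa\|P_Nh\|\qquad\text{for all }h\in\mathcal T_K(s^*). \tag{15}$$

Since $A(\xi,n)=n$ and $H=\operatorname{diag}(1,0)$, this proves (i). It also proves the lower bound in (ii). The upper bound is Lemma 1 applied to $(n,\tau)\mapsto s^*+\tau P_Eb+n$.

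For (iii), the linearized constraint has the value $s=s^*+n_{k+1}+\tau_kb$. Stationarity reads

$$(1-\mu_k)(\xi_{k+1}-\xi_k)+(1-\mu_{k+1})\xi_k=0,\qquad P_Nz^{k+1}=z^*.$$

This gives the recurrence. For any $s'\in K\cap(s^*+\tau'b+N)$, we have

$$0\le\langle z^{k+1},s'-s\rangle=\langle z^*,s'-s\rangle-\mu_{k+1}(\tau'-\tau_k).$$

Therefore $\varphi(\tau_k)=\langle z^*,s\rangle$ and $\mu_{k+1}\in\partial\varphi(\tau_k)$.

By (11), all $\mu_k$ are as small as desired when $w^1$ is close enough to $w^*$. The recurrence then gives the bounds on $\xi_{k+1}$ and $\tau_k$. Finally, (15) and (ii) give $n_{k+1}=O(\tau_k+\varphi(\tau_k))=O(\xi_k^2)$. $\square$

Any direction in $E$ that leaves the cone can be built into (13). Suppose that $d\in E$ and $D(t):=\operatorname{dist}(s^*+td,K)>0$ for all $t>0$. For a small $t_1>0$, Lemma 1 provides $b\in K\cap(s^*+t_1d+N)$. Since $P_Nb\ne0$, inequality (15) lets us rescale $z^*$ so that $\langle z^*,b\rangle=1$. Now $P_Eb=s^*+t_1d$, and Lemma 3(ii) gives

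$$\varphi(\tau)\asymp D\Big(\frac{t_1\tau}{1+\tau}\Big)\qquad(\tau\downarrow0). \tag{16}$$

**Theorem 2.** *For a closed convex cone $K$ and $s^*\in K$, the following are equivalent.*

*(i) $\gamma(t)=O(t^2)$.*

*(ii) For every problem (1) with $g(x^*)=s^*$ satisfying (A1)–(A3), there is $C$ such that all steps near $w^*$ satisfy $\delta_+\le C\delta^2$.*

*If (i) fails, there is a problem (13) for which the estimate in (ii) fails for every $M$ satisfying (A3), and for which Clarke's generalized Jacobian $\partial F(w^*)$ contains a singular element.*

*Proof.* Theorem 1 shows that (i) implies (ii). Suppose that (i) fails. By (3) and (16), we can choose (13) so that $\varphi(\tau)\ne O(\tau^2)$ as $\tau\downarrow0$.

Take one step from $w=((\xi,0),z^*)$, where $\xi>0$ is small. By (10), the linearized constraint has the value $s=s^*+n_++\tau b$ with $\xi^2/4\le\tau\le\xi^2$. By (6),

$$\varphi(\xi^2/4)\le\langle z^*,s\rangle\le\|\nu\|\,\|n_++\tau b\|.$$

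Consequently, the estimate

$$\|n_+\|+\|\nu\|=O(\xi^2) \tag{17}$$

is impossible. This rules out $\delta_+=O(\delta^2)$ for every admissible $M$.

Suppose now that every element of $\partial F(w^*)$ is nonsingular. By Clarke's inverse function theorem [18, Theorem 7.1.1], $F$ has a Lipschitz local inverse, so $\|\hat w-w^*\|\le C\|F(\hat w)\|$ near $w^*$.

Take the above step with the exact Hessian, and put $\hat w=((0,n_+),z_+)$. By (10), $\hat w\to w^*$ as $\xi\to0$. Since $P_Nz_+=z^*$, we have $\nabla_xL(\hat w)=0$. Also $g(0,n_+)=s-\tau b$ and $s=\Pi_K(s-z_+)$. Nonexpansiveness of $\Pi_K$ gives $F(\hat w)=O(\tau)$. This implies (17), a contradiction. $\square$

When $\varphi$ has power growth, we can follow entire trajectories. For $1<a<2$, put

$$q(a)=\frac{1+\sqrt{8a-7}}2.$$

This number satisfies $q(q-1)=2(a-1)$ and $a<q<2$.

**Theorem 3.** *Suppose that $\varphi(\tau)\asymp\tau^a$ as $\tau\downarrow0$, where $1<a<2$. Apply Algorithm 1 to (13) with exact Hessians. For almost every $w^1$ near $w^*$, including all such points with $z^1=z^*$ and $\xi_1\ne0$, the primal sequence has exact Q-order $q(a)$.*

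*Proof.* Convexity gives $\varphi(\tau)/\tau\le\mu\le\varphi(2\tau)/\tau$ for $\mu\in\partial\varphi(\tau)$ and small $\tau>0$. Hence

$$\mu_{k+1}\asymp|\xi_k|^{2(a-1)}\qquad\text{whenever }\xi_k\ne0.$$

By (14), $\xi_2=0$ requires either $\xi_1=0$ or $\mu_1\in\partial\varphi(\xi_1^2/2)$. These starting points form a null set, since $\varphi$ is differentiable almost everywhere near zero. They include no point with $\mu_1=0$ and $\xi_1\ne0$.

Assume $\xi_2\ne0$, and take $\theta$ small in Lemma 3. Whenever $\xi_{k-1},\xi_k\ne0$, we have $0<\mu_{k+1}\le\mu_k/2$. Induction using (14) gives

$$|\xi_{k+1}|\asymp|\xi_k|\,|\xi_{k-1}|^{2(a-1)}\ne0\qquad(k\ge2).$$

With $\lambda_k=\ln(1/|\xi_k|)$ and $q=q(a)$, this becomes

$$\lambda_{k+1}-q\lambda_k=(1-q)(\lambda_k-q\lambda_{k-1})+O(1).$$

Since $|1-q|<1$, the left side is bounded. Thus $|\xi_{k+1}|\asymp|\xi_k|^q$. Finally, $n_{k+1}=O(\xi_k^2)=o(|\xi_{k+1}|)$, so $\|x^k\|\asymp|\xi_k|$ for large $k$. $\square$

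By (16), such a problem exists whenever $\operatorname{dist}(s^*+td,K)\asymp t^a$ for some $d\in E$.

For example, let $K$ be the cone of nonnegative binary forms of degree $2m\ge4$, and take $s^*=y_1^{2m}$ and $d=y_1y_2^{2m-1}$. In the maximum norm on the unit circle, the distance of a form from $K$ is the negative part of its minimum. For $s^*+td$, this is comparable to $|t|^{2m/(2m-1)}$ for both signs of $t$, so $d\in E$. The resulting order $q(2m/(2m-1))$ tends to one as the degree grows.

## 4. Application

### 4.1. Power Cones

We first show that the order in Theorem 3 is the worst possible for one power cone. The same holds for products under strict complementarity.

**Theorem 4.** *Let*

$$K=\{0\}\times\mathbb R^l_+\times P_{\alpha_1}\times\dots\times P_{\alpha_m},\qquad \tfrac12\le\alpha_i<1,\qquad a=1/\max_i\alpha_i<2.$$

*Assume (A1)–(A3). If $m>1$, assume also that $z^*$ is interior to the dual cone in every power block in which $s^*$ vanishes. Then, for $w^1$ near $w^*$, Algorithm 1 has R-order at least $q(a)$.*

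*For every such $K$, the exact primal Q-order $q(a)$ occurs, with exact Hessians, on a convex problem satisfying these assumptions.*

*Proof.* If $m=1$ and the power block of $s^*$ vanishes, then $\gamma$ vanishes near zero and convergence is quadratic. We may therefore use the interiority assumption in all remaining cases. We claim that, near $w^*$,

$$\|v\|\le C(\delta+\|\nu\|)\|u\|. \tag{18}$$

Otherwise, there are steps with $\delta_j\to0$ and

$$t_j:=\|v^j\|>j(\delta_j+\|\nu^j\|)\|u^j\|.$$

Let $s^j$ be their linearized constraint values and $z^j=z^*+\nu^j$ their new multipliers. By (10), $t_j\to0$ and $z^j\to z^*$. Pass to a subsequence with $v^j/t_j\to d\ne0$. Equations (5) and (6) give

$$\frac{s^j-s^*}{t_j}\to h:=Ad,\qquad \frac{\langle\nu^j,h\rangle}{t_j}\to\langle d,Hd\rangle. \tag{19}$$

We construct $\hat s^j\in K$ with $(\hat s^j-s^*)/t_j\to h$, one block at a time, treating each half-line as a block. Within a block, suppress its index and put

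$$c_j=\langle\nu^j,h\rangle/t_j,\qquad \hat c_j=2\langle z^*,\hat s^j\rangle/t_j^2.$$

If $s^j=0$ along a subsequence, or $z^j=0$ along a subsequence, pass to it and take $\hat s^j=s^j$. Then $c_j=\hat c_j=0$. This handles the equality block, the half-lines, and the power blocks in which $s^*$ is zero or interior.

In any other block, use (4), with a bar denoting the last two coordinates. Complementarity gives

$$s_1^j=\psi(\bar s^j),\qquad z^j=m_j(1,-\nabla\psi(\bar s^j)),\qquad 0<m_j\to m_*.$$

Hence $h_1=\langle\nabla\psi(\bar s^*),\bar h\rangle$ and

$$c_j=-m_j\langle\nabla\psi(\bar s^j)-\nabla\psi(\bar s^*),\bar h\rangle/t_j.$$

Take $\hat s^j=(\psi(\bar s^*+t_j\bar h),\ \bar s^*+t_j\bar h)$. If $\psi$ is $C^2$ near $\bar s^*$, then $-c_j$ and $\hat c_j$ both tend to $m_*\psi''(\bar s^*)(\bar h,\bar h)$.

Otherwise, $s_3^*=0$ and $1<p<2$. With $\theta_j=s_3^j/s_2^j=O(t_j)$,

$$c_j=-\frac{m_j}{t_j}\Big(p\operatorname{sgn}(\theta_j)|\theta_j|^{p-1}h_3+(1-p)|\theta_j|^ph_2\Big).$$

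Since $\theta_j/t_j\to h_3/s_2^*$, there are three cases.

- If $h_3=0$, then $c_j\to0$ and $\hat c_j=0$.
- If $h_3\ne0$ and $m_*=0$, then $c_j\le0$ eventually and $\hat c_j=0$.
- If $h_3\ne0$ and $m_*>0$, then $c_j\to-\infty$.

The last case is impossible, because $c_j$ is bounded above in every block and the sum over the blocks converges by (19). Thus $\limsup(c_j+\hat c_j)\le0$ in every block. Summing gives $\langle d,Hd\rangle+\Upsilon(Ad)\le0$, contrary to (A2). This proves (18).

Now let $q=q(a)$ and $e=e_q(w)$. By (12),

$$\|\nu\|=O(e^{2(a-1)})=O(e^{q(q-1)}).$$

Since $\delta=O(e^{q-1})$, estimate (18) gives $\|v\|=O(e^q)$. Therefore $e_q(w_+)=O(e_q(w)^q)$, which proves the R-order.

For attainment, take $s^*=(0,1,0)$ and $d=(0,0,1)$ in a block with largest $\alpha_i$, and zero in the other blocks. Then $d\in E$ and $\operatorname{dist}(s^*+td,K)\asymp t^a$. Apply (16) and Theorem 3. Strict complementarity of (13) implies the interiority assumption. $\square$

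For $K=P_\alpha$ with $\alpha>1/2$, an explicit extremal problem is

$$\min\ n\quad\text{s.t.}\quad\big(n-\tfrac12\xi^2,\ 1-\tfrac12\xi^2,\ -\tfrac12\xi^2\big)\in P_\alpha.$$

Here $z^*=(1,0,0)$, $b=(1,1,1)$, and $\varphi(\tau)=|\tau|^{1/\alpha}(1+\tau)^{1-1/\alpha}$.

Without the interiority assumption, the smaller order $a$ in Theorem 1(ii) can occur, and no admissible $M$ improves it. The second block below adapts the mechanism of the non-Lipschitz semidefinite perturbation in [12, Example 4.54]; see also [13, Example 1].

**Theorem 5.** *Let $1<a<2$ and $\beta=2/a-1$. For $x=(x_0,x_1,x_2,x_3)$, consider*

$$\min\ x_0+x_1+\tfrac12\|x\|^2\quad\text{s.t.}\quad\big(x_0,\,1,\,x_3-\tfrac12\|x\|^2\big)\in P_{1/a},\quad (x_1,x_2,x_3)\in P_\beta.$$

*At $x^*=0$ and $z^*=((1,0,0),(1,0,0))$, conditions (A1) and (A2) hold, and $\gamma(t)\asymp t^a$. For every $M$ satisfying (A3), there is $\theta>0$ such that the primal sequence has exact Q-order $a$ whenever $x^1\ne0$ is sufficiently small and $\|w^1-w^*\|\le\theta\|x^1\|^{a-1}$. In particular, one may start with $z^1=z^*$.*

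*Proof.* We have $H=I$ and $E=\{d\in\mathbb R^3:d_1=0\}\times\{0\}$. The four coordinates of $P_NAv$ are $v_0,v_1,v_2,v_3$. Together with (4), these facts give the first assertion.

Suppose that $u\ne0$ and $\delta\le\theta\|u\|^{a-1}$, with $\theta\le1$. Put $\varepsilon=\|u\|^2/2$. Since $e_a(w)=\|u\|$, estimate (12) gives

$$\|v\|=O(\|u\|^a),\qquad \delta_+=O(\|u\|^{2(a-1)}), \tag{20}$$

with constants independent of $\theta$. The linearized constraints are

$$v_0\ge|v_3+\varepsilon-\langle u,v\rangle|^a,\qquad (v_1,v_2,v_3)\in P_\beta.$$

For any $v'=O(\|u\|^a)$, we have $\langle u,v'\rangle=o(\varepsilon)$ and

$$\Phi(v')=v_0'+v_1'+\tfrac12\|v'\|^2+O(\theta\varepsilon^a).$$

Because $a>1$, we can fix $\sigma\in(0,1)$ with $\kappa:=1-(1-\sigma/2)^a-\frac32\sigma^a>0$. Since $a(1+\beta)/2=1$, the point

$$v'=\big(((1-\sigma/2)\varepsilon)^a,\ (\sigma\varepsilon)^a,\ (\sigma\varepsilon)^{a/2},\ -\sigma\varepsilon\big)$$

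is feasible for small $u$. Its value is $(1-\kappa+o(1)+O(\theta))\varepsilon^a$. For small $\theta$ and $u$, the minimizer therefore satisfies

$$v_0+v_1\le(1-\kappa/2)\varepsilon^a.$$

Both $v_0$ and $v_1$ are nonnegative. The first constraint now forces $|v_3|\ge c_1\varepsilon$ for a constant $c_1>0$. The second gives $c_1\varepsilon\le\varepsilon^{a\beta}v_2^{1-\beta}$, so $v_2\ge c_2\varepsilon^{a/2}$ for some $c_2>0$.

Together with (20), this proves $\|v\|\asymp\|u\|^a$. It also gives

$$\delta_+/\|v\|^{a-1}=O(\|u\|^{(2-a)(a-1)})\to0.$$

Thus the starting condition holds again at the next iterate, and induction finishes the proof. $\square$

### 4.2. The Exponential Cone

**Theorem 6.** *Let $K$ be a finite product of exponential cones, power cones, symmetric cones, and $\{0\}$. Under (A1)–(A3), the iterates from any $w^1$ near $w^*$ satisfy*

$$\|w^k-w^*\|=O\Big(\frac1{k\ln k}\Big),\qquad\|x^k-x^*\|\le k^{-(1/2-o(1))k}.$$

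*The convex problem*

$$\min\ n\quad\text{s.t.}\quad\big(-\tfrac12\xi^2,\ n-\tfrac12\xi^2,\ 1-\tfrac32\xi^2\big)\in K_{\exp} \tag{21}$$

*has all the properties in Lemma 3(i) at $x^*=0$, $z^*=(0,1,0)$. With exact Hessians, almost every $w^1$ near $w^*$, including all such points with $z^1=z^*$ and $\xi_1\ne0$, yields*

$$\|w^k-w^*\|\asymp\frac1{k\ln k},\qquad\|x^k-x^*\|=k^{-(2+o(1))k}.$$

*Proof.* The upper bounds follow from Proposition 1 and Theorem 1(iii).

Problem (21) is (13) with $s^*=(0,0,1)$ and $b=(1,1,3)$, which belongs to $K_{\exp}$ because $\ln3>1$. For small $\tau>0$, the number $\varphi(\tau)$ is the small positive solution of

$$\tau=\varphi\,\ell,\qquad \ell=\ln\frac{1+3\tau}{\varphi}.$$

Put $\sigma=\ln(1/\tau)$. Implicit differentiation and taking logarithms give

$$\varphi'(\tau)=\frac{1-3e^{-\ell}}{\ell-1},\qquad \ell-\ln\ell=\sigma+\ln(1+3\tau).$$

Thus $\ell/\sigma\to1$ and $d\ell/d\sigma\to1$ as $\sigma\to\infty$. It follows that

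$$\varphi'(e^{-\sigma})=\frac{1+o(1)}\sigma,\qquad\frac d{d\sigma}\varphi'(e^{-\sigma})=-\frac{1+o(1)}{\sigma^2}. \tag{22}$$

As in Theorem 3, $\xi_2\ne0$ for almost every starting point, including those specified. Put $\lambda_k=\ln(1/|\xi_k|)$ and $\Delta_k=\lambda_k-\lambda_{k-1}$. As long as $\xi_k\ne0$, Lemma 3 with $\theta=e^{-2}$ gives

$$\Delta_k\ge2,\qquad 2\lambda_k\le\ln(1/\tau_k)\le2\lambda_k+\ln4.$$

Integrating the second relation in (22), we obtain

$$\mu_k-\mu_{k+1}=\varphi'(\tau_{k-1})-\varphi'(\tau_k)\asymp\frac{\Delta_k}{\lambda_{k-1}\lambda_k}>0\qquad(k\ge2).$$

By (14) and induction, no $\xi_k$ vanishes, and

$$\Delta_{k+1}=\ln\lambda_k+\ln\lambda_{k-1}-\ln\Delta_k+O(1). \tag{23}$$

First, (23) gives $\Delta_{k+1}\le2\ln\lambda_k+O(1)$. Hence $\lambda_{k+1}/\lambda_k\to1$ and $\ln\Delta_k=o(\ln\lambda_k)$. Substituting back gives $\Delta_{k+1}=(2+o(1))\ln\lambda_k$. By the mean value theorem,

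$$\frac{\lambda_{k+1}}{\ln\lambda_{k+1}}-\frac{\lambda_k}{\ln\lambda_k}\to2,$$

so $\lambda_k=(2+o(1))k\ln k$.

Since $n_{k+1}=O(\xi_k^2)=o(|\xi_{k+1}|)$, the primal rate follows. Finally, (22) gives

$$\|b\|\,\|z^k-z^*\|\ge\mu_k=\frac{1+o(1)}{4k\ln k},$$

which matches the upper bound. $\square$

On (21), reaching primal accuracy $\varepsilon$ from these starting points takes $\Theta(\ln(1/\varepsilon)/\ln\ln(1/\varepsilon))$ iterations. Under the same assumptions over a symmetric cone, $O(\ln\ln(1/\varepsilon))$ iterations suffice.

## 5. Conclusion

Under nondegeneracy and second-order sufficiency, the quadratic estimate of [1] extends exactly to the cones and points at which $\gamma(t)=O(t^2)$. This condition is also necessary for the nonsingularity theorem of [1]; we do not claim that it is sufficient for that theorem. It fails at certain boundary points of every nonsymmetric power cone and of the exponential cone. We have determined the worst-case order for a single power cone and the worst-case primal-dual rate for the exponential cone. For the primal error over the exponential cone, the worst-case coefficient of $k\ln k$ in the exponent is determined only to lie between $1/2$ and $2$.

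The proofs also indicate a remedy. Lemma 2 and Theorem 1 remain valid when $E$ is replaced, in both (A1) and Definition 1, by a smaller subspace, with $N$ its orthogonal complement. Quadratic convergence therefore returns if nondegeneracy is required relative to a subspace with which the cone has second-order contact, such as $\mathbb Rs^*$.
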